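# Freezing and melting for a family of boolean CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a random Constraint Satisfaction Problem (CSP) are expected to shatter and freeze as constraints are added, and then to stay frozen until they disappear. We show that this can fail for the permutation invariant boolean CSPs of Boufkhad and Dubois. For every large arity $k$ we give a relation whose allowed numbers of ones form two intervals, and whose solutions are almost all frozen in one range of ratios (#constraints/#variables). In a *higher* range they are liquid: almost all lie in a single cluster with no frozen variable. With more intervals, any prescribed sequence of $\lfloor (k/\log k)^{1/3}/100\rfloor$ frozen and liquid phases occurs for one relation of large arity $k$. This order is optimal when the allowed numbers of ones lie in $[\varepsilon k,(1/2-\varepsilon)k]$ and successive ratios are at least a factor $k$ apart.

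## Introduction

Statistical physics describes the solutions of a random CSP by a sequence of transitions, each crossed once as the ratio $r$ of constraints to variables increases [8]. Most solutions first form one cluster. They then split into many clusters, and the variables freeze inside the clusters.

Several parts of this picture have been proved [2, 4, 9], including recent results on connectivity and rigidity for $k$-SAT [12]. The closest work to ours is that of Molloy and Restrepo [10]. For a class of boolean CSPs invariant under the exchange of $0$ and $1$, they find a single freezing threshold in the range where their planted model applies.

Boufkhad and Dubois [5] considered the relations which only prescribe the number of ones in a constraint. They counted solutions according to their proportion $\delta$ of ones, and observed that several values of $\delta$ may compete. Physicists call these CSPs occupation problems, and Zdeborová and Mézard [14] report the same one-way evolution for those they explored. In this family, however, the proportion of ones in a typical solution moves with $r$. This suggests a question: *can adding random constraints melt a frozen instance, and if so, how many times?*

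We show that it can, for large arity $k$, and that it can happen of the order of $(k/\log k)^{1/3}$ times. We prove a matching upper bound for well separated ratios, when the allowed proportions of ones stay on one side of $1/2$ and away from $0$, $1/2$ and $1$. Re-entrant freezing as a function of temperature is known for spin glasses [6]. We know of no earlier example in which the parameter is the number of independent constraints.

Several tools come from earlier work:

- We count solutions with weights, following Achlioptas and Peres [3]; see [13] for the Fourier viewpoint. Our weights are signed and cancel two Fourier levels, so no sharp threshold theorem is needed.
- The passage from planted to typical solutions is that of [2], and the use of a core to prove freezing follows [4, 10].
- The connectivity proof combines the usual closure of a set of bad constraints, as in [7], with private variables, as in expander codes [11].

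## 1. Basic definitions and main results

Let $I\subseteq\{1,\dots,k-1\}$ be nonempty. A constraint is a $k$-tuple of variables. Its *load* under a valuation is the number of its positions having the value $1$, and it is satisfied when its load belongs to $I$. A *run* of $I$ is a maximal set of consecutive integers in $I$. The *density* of a valuation is its proportion of ones.

As in [5], a random instance of $CSP(I)$ at ratio $r$ has $n$ variables and $m=\lceil rn\rceil$ constraints, whose $km$ positions are filled uniformly and independently. The parameters $k,I,r$ are fixed while $n\to\infty$, and w.h.p. means with probability tending to $1$.

Join two solutions when they differ on at most $\ell$ variables. The connected components are the *$\ell$-clusters*. As in [10], a variable is *$\ell$-frozen* in a solution if it is constant on the $\ell$-cluster of that solution.

We say that *almost all solutions* have a property if, for some $\zeta>0$ independent of $n$, w.h.p. the instance is satisfiable and the property fails for at most a fraction $e^{-\zeta n}$ of its solutions. Put $\eta=\exp(-\log^2k)$.

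**Definition 1.** $CSP(I)$ is *frozen* at $r$ if, for some $\zeta>0$, almost all solutions have at least $(1-\eta)n$ variables that are $\zeta n$-frozen. It is *liquid* at $r$ if almost all solutions belong to a single $k$-cluster, on which every variable takes both values.

The two properties exclude each other. The *characteristic values* of [5] are the local maxima of
$$g(\delta)=\sum_{i\in I}\pi_i(\delta),\qquad \pi_i(\delta)=\binom ki\delta^i(1-\delta)^{k-i}.$$
Our first result shows that melting occurs even when there is only one of them.

**Theorem 1.** *Let $k$ be large enough. Put $a=\lceil k/5\rceil$, $b=\lfloor k/4\rfloor$, $u=\lceil k^{1/4}\rceil$, $v=\lceil k^{1/2}\rceil$ and*
$$I=\{a,\dots,b\}\cup\{b+u,\dots,b+v\}.$$
*Then $I$ has exactly one characteristic value, and $CSP(I)$ is*

- *frozen when $\log^3k\le\log r\le \sqrt k/\log^5k$;*
- *liquid when $\sqrt k\,\log^3k\le\log r\le k/1000$.*

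With more runs, the succession of phases can be chosen freely.

**Theorem 2.** *Let $k$ be large enough, $N=\lfloor (k/\log k)^{1/3}/100\rfloor$ and $r_j=k^{30(N+j)}$ for $1\le j\le N$. For every $J\subseteq\{1,\dots,N\}$ there is $I\subseteq[k/5,3k/10]$ such that $CSP(I)$ is frozen throughout $[r_j,kr_j]$ for $j\in J$, and liquid throughout $[r_j,kr_j]$ for $j\notin J$.*

At the frozen ratios of these theorems there are w.h.p. more than $e^{n/3}$ solutions, by Lemmas 1 and 2 below. Almost all of them lie in clusters of size at most $2^{\eta n}$ that are at linear distance from each other. So shattering is undone along with freezing.

**Theorem 3.** *For every $0<\varepsilon\le1/5$ there is $C$ such that the following holds for large $k$. Let $I\subseteq[\varepsilon k,(1/2-\varepsilon)k]$ and $1<K\le k$. If $CSP(I)$ is alternately frozen and liquid at ratios $r_1,\dots,r_M$ with $r_{j+1}\ge Kr_j$, then*
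$$M\le C\,\frac{k^{1/3}(\log k)^{2/3}}{\log K}.$$

For this class and $K=k$, Theorems 2 and 3 show that the largest possible $M$ is $\Theta((k/\log k)^{1/3})$.

## 2. Second moment and dominant solutions

From now on $I\subseteq[\varepsilon k,(1/2-\varepsilon)k]$ and $k$ is large in terms of $\varepsilon$. For Theorems 1 and 2 we take $\varepsilon=1/5$. The positive constants $c,C$, which may change from line to line, depend only on $\varepsilon$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.1. First moment and location of the solutions

Let $H$ be the binary entropy in natural logarithms, and put
$$q=1-g,\qquad \psi(\delta)=H(\delta)+r\log g(\delta),\qquad \psi^*=\max\psi,\qquad \xi=r^{-1/3}.$$
In the notation of [5], $\psi=\log\gamma_{I,r}$. The number $X_\delta$ of solutions of density $\delta$ satisfies $\mathbf E X_\delta\le e^{n\psi(\delta)}$. We call $\delta$ *dominant* if $\psi(\delta)\ge\psi^*-\xi$.

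Let $d(x,\delta)=x\log\frac x\delta+(1-x)\log\frac{1-x}{1-\delta}$. We always have $d\ge2(x-\delta)^2$. On $[\varepsilon/2,1/2]^2$ we also have $d\le C(x-\delta)^2$ and $|\partial_xd|\le C|x-\delta|$. For $i\ge k\delta$ we use the classical bounds
$$\frac{e^{-kd(i/k,\delta)}}{k+1}\le\pi_i(\delta)\le\sum_{j\ge i}\pi_j(\delta)\le e^{-kd(i/k,\delta)},\tag{1}$$
and for $i\le k\delta$ their mirror image.

For a run $R=\{a,\dots,b\}$, let $q_R$ be the minimum of $q$ on $[a/k,b/k]$. Since $b+1\notin I$, (1) gives
$$q_R\ge e^{-C|R|^2/k}/(k+1).\tag{2}$$
If $\delta$ belongs to none of these segments, then $q(\delta)\ge1/(2k)$. Indeed one of $\lfloor k\delta\rfloor,\lceil k\delta\rceil$ is forbidden, so (1) applies when $\delta\in[\varepsilon/2,1/2]$. Outside that range $q\ge1/2$.

**Definition 2.** The run $R$ *governs* the ratio $r$ if $\log r\ge\log^3k$, $rq_R\le k^{-10}$, and $rq_{R'}\ge1$ for every run $R'$ above $R$.

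Until the end of Section 3, $R=\{a,\dots,b\}$ governs $r$, and $\delta_0$ is any point of $[a/k,b/k]$ with $rq(\delta_0)\le k^{-10}$. Put
$$t=\log r,\qquad\theta=\sqrt{t/k},\qquad\lambda=\theta k.$$
By (2), $t\le Ck$, so $\sqrt k\le\lambda\le Ck$. Note also that $\xi\le\eta^{10}$.

Write $q=q_-+q_+$, where $q_-$ collects the forbidden loads below $a$ and $q_+$ those above $b$. Since
$$(\log\pi_i)'=\frac{i-k\delta}{\delta(1-\delta)},$$
the function $q_+$ increases on $(0,b/k]$ and $q_-$ decreases on $[a/k,1)$. We have $rq_+(\delta_0)\le k^{-10}$ and $rq_+(b/k)>1$. So there is a unique $\delta_r\in(\delta_0,b/k)$ with $rq_+(\delta_r)=1/\lambda$.

A constraint whose load is the left end of a run prevents each of its ones from being turned off alone. Let $P(\delta)$ be the sum of $\pi_i(\delta)$ over the left ends $i$ of the runs above $R$. The parameter that controls freezing is
$$\Lambda(r)=1+rkP(\delta_r)=1+\frac{P(\delta_r)}{\theta\,q_+(\delta_r)}.\tag{3}$$

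**Lemma 1.** *There is a constant $C_1$ such that, with $L=C_1\theta^{-1}\log k$:*

*(i) If $\delta=\delta_r$ or $\delta$ is dominant, then $\pi_{i+1}/\pi_i\le e^{-c\theta}$ for $i\ge b$, and $\pi_{i+1}/\pi_i\ge e^{-C\theta}$ for $b\le i\le b+1/\theta$. Moreover*
$$\sum_{i>b+L}\pi_i(\delta)\le k^{-12}\pi_{b+1}(\delta).\tag{4}$$

*(ii) We have $\psi^*\ge H(\delta_r)-4/\lambda$. Every dominant $\delta$ satisfies*
$$\delta_0<\delta<b/k,\qquad rq(\delta)\le C/\lambda,\qquad rq_-(\delta)\le k^{-10},\qquad 1+rkP(\delta)\asymp\Lambda(r).$$

*(iii) If $R$ also governs $r'$ and $t\le\log r'\le(1+1/\log k)\,t$, then $\Lambda(r')\asymp\Lambda(r)$.*

The proof is in Appendix A. The lemma already shows the mechanism of melting. Entropy pushes the density upwards until the loads press against $b$, and they overshoot $b$ by about $1/\theta$. If another run starts well within this distance, many constraints have their load at its left end and block the ones, while the constraints of load $b$ block the zeros. But $1/\theta=\sqrt{k/\log r}$ *decreases* with $r$. The other run eventually goes out of reach, and the ones are released.

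### 2.2. Second moment with signed weights

Dominant densities need not be characteristic, so the second moment of $X_\delta$ used in [5] does not apply to them. We correct it with weights.

**Lemma 2.** *W.h.p. there are at least $e^{n(\psi^*-\xi/2)}$ solutions.*

*Proof.* Take $\delta=p/n$ within $1/n$ of a maximizer of $\psi$. For large $n$ it is dominant, so $rq\le C/\sqrt k$, where $q=q(\delta)$ and $g=1-q$.

Let $x_1,\dots,x_k$ be independent bits of mean $\delta$, and let $\chi_j=(x_j-\delta)/\sqrt{\delta(1-\delta)}$. The functions
$$\phi_0=1,\qquad\phi_1=k^{-1/2}\sum_j\chi_j,\qquad\phi_2=\binom k2^{-1/2}\sum_{j<l}\chi_j\chi_l$$
are orthonormal. Their fourth moments are bounded, by Hoeffding's inequality and $|\phi_2|\le C(1+\phi_1^2)$.

Let $\mathbf 1_I$ be the indicator of $\sum x_j\in I$. We seek $h$ in the span of $\phi_0,\phi_1,\phi_2$ such that
$$\mathbf E[\mathbf 1_Ih]=0,\qquad \mathbf E[\mathbf 1_Ih\phi_j]=\mathbf E[(1-\mathbf 1_I)\phi_j]\quad(j=1,2).$$
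By Hölder's inequality, the matrix of this system is the identity plus $O(q^{1/2})$ and its right side is $O(q^{3/4})$. So $h$ exists and $\mathbf Eh^2\le Cq^{3/2}$. The symmetric function $f=\mathbf 1_I(1+h)$ then satisfies
$$\mathbf Ef=g,\qquad\mathbf E[f\phi_1]=\mathbf E[f\phi_2]=0,\qquad \mathbf Ef^2\le g+Cq^{3/2}.$$
In particular $\operatorname{Var}f\le2qg^2$. In the orthonormal basis $\prod_{j\in A}\chi_j$, the coefficients $\hat f(A)$ vanish for $|A|=1,2$.

For a valuation $\sigma$ of density $\delta$, let $w(\sigma)$ be the product over all constraints of $f$ evaluated at the values of the constraint under $\sigma$. It vanishes unless $\sigma$ is a solution. Put $Y=\sum_\sigma w(\sigma)$, so that $\mathbf EY=\mathbf EX_\delta$.

If $\sigma$ and $\tau$ have $s$ common ones, their values at a random position have correlation $\rho=(s/n-\delta^2)/(\delta(1-\delta))$. Hence
$$|\mathbf E[w(\sigma)w(\tau)]|=\Big|\sum_A\hat f(A)^2\rho^{|A|}\Big|^m\le g^{2m}e^{2qm|\rho|^3}.$$
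For a uniform pair $(\sigma,\tau)$, Hoeffding's bound for the hypergeometric law gives $\Pr(|\rho|\ge x)\le2e^{-cnx^2}$. Since $2qm\le Cn/\sqrt k$ and $|\rho|\le1$, the variable $e^{2qm|\rho|^3}$ is bounded in $L^2$ and tends to $1$ in probability. Therefore $\mathbf EY^2\sim(\mathbf EY)^2$, and w.h.p. $Y\ge\mathbf EX_\delta/2$.

By Markov's inequality, w.h.p. $\sum_\sigma w(\sigma)^2\le n\,e^{Cmq^{3/2}}\mathbf EX_\delta$. The Cauchy–Schwarz inequality $Y^2\le X_\delta\sum_\sigma w(\sigma)^2$ now gives
$$X_\delta\ge\frac{e^{-Cmq^{3/2}}}{4n}\,\mathbf EX_\delta\ge\exp\big(n(\psi^*-Cr^{-1/2}-o(1))\big),$$
and $Cr^{-1/2}<\xi/2$. ∎

In the instance *planted at $\sigma$*, the constraints are independent and each is conditioned to be satisfied by $\sigma$.

**Corollary 1.** *Suppose that, for large $n$ and every $\sigma$ of dominant density, a property of the pair (instance, $\sigma$) fails with probability at most $e^{-\xi n}$ in the instance planted at $\sigma$. Then almost all solutions have dominant density and this property.*

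*Proof.* The expected number of the other solutions is at most $(n+1)e^{n(\psi^*-\xi)}$. Apply Markov's inequality and Lemma 2. ∎

## 3. Frozen and liquid solutions

We need two expansion properties, proved in Appendix B. For a set $T$ of variables and a constraint $e$, let $e(T)$ be the number of positions of $e$ filled by variables of $T$. For a set $S$ of constraints, let $V(S)$ be the set of its variables, and call $k|S|-|V(S)|$ its *excess*. Put
$$D=2\lceil t/\log k\rceil+10.$$

**Fact 1.** *There is $\zeta=\zeta(k,r)>0$ such that w.h.p.:*

*(a) every $T$ with $1\le|T|\le\zeta n$ satisfies $\sum_e(e(T)-1)_+<\frac32|T|$;*

*(b) every $S$ with $1\le|S|\le n/k^3$ has excess less than $D|S|/2$.*

### 3.1. Frozen variables

**Lemma 3.** *There are constants $C_0,c_0>0$ with the following properties.*

*(i) If $\eta\le\mu\le k^{-2}$ and $\Lambda(r)\ge C_0\log(1/\mu)$, then almost all solutions have at least $(1-\mu)n$ variables that are $\zeta n$-frozen.*

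*(ii) If $\Lambda(r)\le c_0\log^2k$, then $CSP(I)$ is not frozen at $r$.*

*Proof.* Write $\Lambda=\Lambda(r)$, and plant a valuation $\sigma$ of dominant density $\delta$. Given the loads, the positions of value $1$ are filled independently and uniformly among the ones of $\sigma$, and likewise for the zeros.

(i) Let $s=\lfloor\mu n\rfloor$ and fix a set $T$ of $s$ variables. A constraint $e$ *guards* $T$ if $e(T)=1$ and flipping this single variable violates $e$.

Suppose that at least half of $T$ consists of ones. A constraint whose load $i$ is the left end of a run guards $T$ with probability at least
$$i\,\frac{s}{2\delta n}\Big(1-\frac s{\delta n}\Big)^{k-1}\ge\frac{cks}n .$$
Such loads have probability at least $P(\delta)$.

If at least half of $T$ consists of zeros, we use the right ends of runs in the same way. They also have probability at least $P(\delta)$, because each left end above $b$ is preceded by its own right end $i\ge b$, and $\pi_i$ decreases for $i\ge b$.

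In both cases the number of guards is binomial with mean at least $c\Lambda s$, by Lemma 1(ii). By Chernoff's bound it is at most $2s$ with probability at most $e^{-c\Lambda s}$. There are at most $(3/\mu)^s$ sets $T$. So, for $C_0$ large, every set of $s$ variables has more than $2s$ guards, except with probability $e^{-s}\le e^{-\xi n}$. By Corollary 1, almost all solutions $\sigma$ have this property.

Fix such a solution $\sigma$, in an instance satisfying Fact 1. A constraint *supports* a variable $y$ in a set $V^*$ if all its variables belong to $V^*$, it contains $y$ exactly once, and flipping $y$ violates it. Start with the set of all variables. Repeatedly remove a variable having at most two supports in the current set.

Suppose that $s$ variables get removed, and let $T$ be the first $s$ of them. Each guard of $T$ supported its variable of $T$ when that variable was removed. So $T$ has at most $2s$ guards, a contradiction. The process therefore stops at a set $V^*$ of more than $n-s$ variables, each having at least three supports in $V^*$.

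Let $\tau$ be any solution, and let $T$ now be the set of variables of $V^*$ on which $\tau$ differs from $\sigma$. Every support of a variable of $T$ must contain a second variable of $T$. Hence the constraints with $e(T)\ge2$ satisfy $\sum e(T)\ge3|T|$, and so $\sum_e(e(T)-1)_+\ge\frac32|T|$. By Fact 1(a), either $T$ is empty or $|T|>\zeta n$. A path of solutions starting at $\sigma$, with steps of size at most $\zeta n$, can thus never change a variable of $V^*$.

(ii) Since $\pi_i\le k\pi_{i-1}$, the left ends $i\le a$ have total mass at most $kq_-(\delta)$. By Lemma 1(ii) and Chernoff's bound, at most $C\Lambda n/k$ constraints have a load that is a left end, except with probability $e^{-n/k}$.

These constraints have at most $C\Lambda n$ positions of value $1$. Given the loads, the expected number of ones of $\sigma$ that fill none of these positions is at least $ce^{-C\Lambda}n$. This exceeds $4\eta n$ when $c_0$ is small. By the bounded differences inequality, there are at least $2\eta n$ such ones, except with probability $e^{-\eta^3n}$. So Corollary 1 applies.

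Each of these ones can be turned off alone, unless it is repeated inside some constraint. The expected number of variables so repeated is bounded as $n\to\infty$. Hence almost all solutions have more than $\eta n$ variables that are not even $1$-frozen. ∎

### 3.2. A single cluster

We first show that small sets of constraints can be isolated and then rearranged freely.

**Lemma 4.** *Assume Fact 1(b) and $b-a\ge6D$.*

*(i) Every set $S_0$ of at most $n/(2k^3)$ constraints is contained in a set $S$ of at most $n/k^3$ constraints such that $e(V(S))<D$ for all $e\notin S$.*

*(ii) If $|S|\le n/k^3$ and $U\supseteq V(S)$, then the valuations of $U$ satisfying $S$ form a single $k$-cluster. One of them gives every constraint of $S$ a load in $[a+D,a+2D]$.*

*Proof.* (i) Starting from $S=S_0$, add a constraint with $e(V(S))\ge D$ as long as there is one. Each addition increases the excess by at least $D$. If $S_0$ is nonempty, then $|S_0|$ additions would contradict Fact 1(b). If it is empty, nothing is added.

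(ii) We use induction on $|S|$, the empty case being clear. Call a position *private* if its variable fills no other position of $S$. The number of other positions is at most twice the excess. So some $e\in S$ has fewer than $D$ positions that are not private.

Fix values for the private variables of $e$, with exactly $a+D$ ones. The load of $e$ then lies in $[a+D,a+2D]$, whatever the other variables are. Any valuation satisfying $S$ can adopt these values in one step. Now apply the induction hypothesis to $S\setminus\{e\}$ and the remaining variables of $U$. ∎

**Lemma 5.** *Suppose that $I$ has no element in $(b,b+L]$, and that $\delta_0$ can be chosen so that*
$$r\,\Pr\big(\mathrm{Bin}(k,\delta_0)\notin[a+3D,b-3D]\big)\le k^{-10}.\tag{5}$$
*Then $CSP(I)$ is liquid at $r$.*

*Proof.* Condition (5) implies $b-a\ge6D$. Fix a valuation $\omega$ with $\lfloor\delta_0n\rfloor$ ones. Dominant densities exceed $\delta_0$. So for each $\sigma$ of dominant density we can fix, independently of the instance, a *route* of single flips from $\sigma$ to $\omega$, in two parts:

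1. Turn ones off until $\lfloor\delta_0n\rfloor$ remain, reaching a valuation $\sigma'$.
2. Flip once each variable on which $\sigma'$ and $\omega$ differ, taking alternately a one and a zero.

The density is $\delta_0+O(1/n)$ throughout the second part.

Call a constraint *exceptional* for $\sigma$ if its load under $\sigma$ exceeds $b$, or if its load is outside $[a+2D,b-2D]$ at some point of the second part, endpoints included.

Consider a uniformly random constraint. By (4), it is satisfied by $\sigma$ with a load above $b$ with probability at most $k^{-12}/r$. For the second event, it suffices to inspect $\sigma'$ and the valuations just after the flips of the constraint's own variables. Given the variable in position $j$, the valuation following its flip is determined, while the other positions remain uniform. The load at that time is therefore within $1$ of a $\mathrm{Bin}(k,\delta_0+O(1/n))$ variable. By (5), the second event has probability at most $(k+1)k^{-10}/r+o(1)$.

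Planting $\sigma$ multiplies these probabilities by at most $2$. The number of exceptional constraints is then binomial with mean at most $n/k^8$. It exceeds $n/(4k^3)$ with probability at most $e^{-n/(4k^3)}\le e^{-\xi n}$. By Corollary 1, almost all solutions have dominant density and at most $n/(4k^3)$ exceptional constraints.

Let $\sigma,\tau$ be two such solutions, in an instance satisfying Fact 1. Apply Lemma 4(i) to the constraints that are exceptional for either of them, and put $U=V(S)$. Follow the route of $\sigma$, but skip all flips of variables of $U$. The constraints of $S$ are untouched. For a constraint outside $S$:

- In the first part, the current valuation lies coordinatewise between $\sigma'$ and $\sigma$, so the load stays in $[a+2D,b]$.
- In the second part, the load differs by less than $D$ from its value on the original route, so it stays in $[a+D,b-D]$.

Thus $\sigma$ is connected to a solution equal to $\omega$ outside $U$, and so is $\tau$. Every valuation equal to $\omega$ outside $U$ gives the constraints outside $S$ loads in $[a+D,b-D]$. Lemma 4(ii) therefore connects these two solutions.

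It also connects them to a solution in which *all* loads lie in $[a+D,b-D]$. By Fact 1(b), no variable fills more than $D/2$ positions of a constraint. Every variable can thus be flipped in this last solution, so none is constant on the cluster. ∎

## 4. Two runs case: proof of Theorem 1

The uniqueness of the characteristic value is checked in Appendix C.

Let $\log^3k\le t\le k/1000$ and $\delta_0=0.225$. Since $D=O(k/\log k)$, Hoeffding's inequality bounds the probability in (5) by
$$2\exp\big(-2k(0.025-O(1/\log k))^2\big)\le e^{-0.0012k}.$$
So (5) holds for the lower run. By (2), the upper run $R'$ has $q_{R'}\ge c/k$. Hence the lower run governs $r$.

Suppose that $t\le\sqrt k/\log^5k$. Then $u\theta\le2\log^{-5/2}k$. Also $L\le v$, because $t\ge\log^3k$. At $\delta_r$, Lemma 1(i) gives
$$q_+\le(u-1+k^{-12})\pi_{b+1},\qquad P=\pi_{b+u}\ge c\,\pi_{b+1}.$$
By (3), $\Lambda(r)\ge c/(u\theta)\ge c\log^{5/2}k$. Lemma 3(i) with $\mu=\eta$ shows that $CSP(I)$ is frozen.

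Suppose now that $t\ge\sqrt k\log^3k$. Then $L\le C_1k^{1/4}/\sqrt{\log k}<u$. Lemma 5 shows that $CSP(I)$ is liquid. ∎

## 5. Many runs case: proof of Theorem 2

We use $N$ long runs, each of which governs one of the prescribed ranges of ratios. Put $\theta_0=\sqrt{30N\log k/k}$ and $x_j=3/10-10j\theta_0$. The choice of $N$ gives $N\theta_0\le0.0055$, so $x_j\ge0.24$. Define
$$R_j=\{i:\ k\,d(i/k,x_j)\le\log r_j+15\log k\}=\{a_j,\dots,b_j\}.$$
The right side of this inequality lies between $k\theta_0^2$ and $3k\theta_0^2$. Hence both ends of $R_j$ are at a distance between $ck\theta_0$ and $2k\theta_0$ from $kx_j$. Consecutive sets $R_j$ are at least $6k\theta_0$ apart.

With $\nu=\lceil\log^3k\rceil$, take
$$I=\bigcup_{j=1}^NR_j\ \cup\ \bigcup_{j\in J}\{b_j+2,b_j+4,\dots,b_j+2\nu\}.$$
Then $I\subseteq[k/5,3k/10]$, and its runs are the $R_j$ and some singletons.

Let $r\in[r_j,kr_j]$. Then $\theta\asymp\theta_0$ and $D=O(N)=o(k\theta_0)$. Near either end of $R_j$, changing $i$ by one changes $k\,d(i/k,x_j)$ by $O(\theta_0)$. Since $N\theta_0=O(1)$, every $i$ within $3D+1$ of $a_j$ or $b_j$ satisfies
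$$k\,d(i/k,x_j)=\log r_j+15\log k+O(1).$$

By (1), this has two consequences. First, the left side of (5) for $R_j$ and $\delta_0=x_j$ is at most $Ck^{-14}$, so (5) holds. Second, $\pi_{a_j-1}$ decreases and $\pi_{b_j+1}$ increases on $[a_j/k,b_j/k]$, so
$$q_{R_j}\ge\min\big(\pi_{a_j-1}(x_j),\pi_{b_j+1}(x_j)\big)\ge ck^{-16}/r_j .$$
This bound holds for every index. The long runs above $R_j$ are the $R_l$ with $l<j$. For them $r\ge k^{30}r_l$, and hence $rq_{R_l}\ge1$. The singletons satisfy the same inequality by (2). Thus $R_j$ governs $r$.

If $j\notin J$, then $I$ has no element in $(b_j,b_j+L]$, because $L\le k\theta_0$. Lemma 5 shows that $CSP(I)$ is liquid.

If $j\in J$, note that $2\nu\le1/\theta$. At $\delta_r$, Lemma 1(i) gives $P\ge c\nu\,\pi_{b_j+1}$ and $q_+\le C\pi_{b_j+1}/\theta$. Hence $\Lambda(r)\ge c\log^3k$, and Lemma 3(i) shows that $CSP(I)$ is frozen. ∎

### 5.1. A matching upper bound: proof of Theorem 3

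Let $r_1,\dots,r_M$ now be the ratios of Theorem 3, and put $t_0=k^{1/3}(\log k)^{2/3}$. We must show that $M\le Ct_0/\log K$.

If $r<1/k$, then w.h.p. at least $n/3$ variables occur in no constraint, so $CSP(I)$ is not frozen. Hence at most $2+(t_0+\log k)/\log K$ of the ratios are at most $e^{t_0}$.

Let $r>e^{t_0}$ be one of the remaining ratios. The instance is satisfiable w.h.p., so $\psi^*\ge0$ and $rq(\delta)<1$ for some $\delta$. This $\delta$ must lie in the segment of a run. Let $R$ be the highest run with $rq_R<1$.

By (2), $|R|\ge c\sqrt{kt_0}$. The set $I$ has at most $C\sqrt{k/t_0}=Ct_0/\log k$ runs of this length. Either $R$ governs $r$, or $k^{-10}/q_R<r<1/q_R$. For a given $R$, the second alternative holds for at most $11\log k/\log K$ of the ratios. Thus all but $Ct_0/\log K$ of the ratios exceed $e^{t_0}$ and are governed by a run.

It remains to count the consecutive pairs $r_j,r_{j+1}$ of such ratios. At the frozen one, $\Lambda>c_0\log^2k$ by Lemma 3(ii). At the liquid one, $\Lambda<2C_0\log k$ by Lemma 3(i) with $\mu=k^{-2}$. So, by Lemma 1(iii), one of two things happens:

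- The governing runs differ. The governing run can only move down as $r$ increases, so this happens at most $Ct_0/\log k$ times.
- We have $\log r_{j+1}>(1+1/\log k)\log r_j$. Governed ratios satisfy $1\le\log r\le Ck$, so this happens at most $C\log^2k$ times.

Both numbers are at most $Ct_0/\log K$. ∎

## 6. Discussion

A variable frozen in a given solution stays frozen as long as that solution survives. Melting is therefore an effect of selection: the new constraints remove the frozen solutions faster than the others. In the class of [10], the typical density stays at $1/2$ and the number of blocking constraints is proportional to $r$. Here the density retreats as $r$ grows, and the number of constraints blocking the ones can fall.

Two runs are needed for the behaviour in Theorem 1. If $I\subseteq[\varepsilon k,(1/2-\varepsilon)k]$ is a single run $R$, then $\Lambda=1$ at every governed ratio. Among ratios above $\exp(\log^3k)$, the problem can then be frozen only when $k^{-10}<rq_R<1$, and it is w.h.p. unsatisfiable beyond that window.

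Freezing of typical solutions is no obstacle to search in these examples. Under (5), w.h.p. fewer than $n/(2k^3)$ constraints have a load outside $[a+2D,b-2D]$ under $\omega$. Lemma 4 then repairs $\omega$ in polynomial time. For the relation of Theorem 1 this works throughout the frozen range and up to $r=e^{k/1000}$. A similar separation between freezing and search is known for the binary perceptron [1].

Our results concern large $k$ and the geometry of the solution set. We do not prove that reconstruction on trees, by which physicists define clustering, is also re-entrant. Theorem 3 does not cover, in particular, relations having runs on both sides of $k/2$. For those, the typical density might cross $1/2$ repeatedly, and we do not know whether this allows more alternations.

## Appendix A. Proof of Lemma 1

*Estimates near $\delta_r$.* By (1) and the definition of $\delta_r$,
$$k\,d\big((b+1)/k,\delta_r\big)=t+O(\log k).$$
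Hence $b/k-\delta_r\asymp\theta$. Let $W$ be the interval $|\delta-\delta_r|\le\theta/\sqrt{\log k}$. It is contained in $[\varepsilon/2,b/k)$, and $b/k-\delta\asymp\theta$ on $W$.

For $\delta\in W$, the ratio
$$\frac{\pi_{i+1}(\delta)}{\pi_i(\delta)}=\frac{(k-i)\,\delta}{(i+1)(1-\delta)}$$
decreases with $i$. For $b\le i\le b+1/\theta$ we have $(i+1)/(k+1)-\delta\asymp\theta$, so the logarithm of the ratio lies between $-C\theta$ and $-c\theta$. This gives the two ratio bounds of (i) throughout $W$. It also gives (4) throughout $W$, for $C_1$ large.

The derivative $(\log q_+)'$ is the average of $(i-k\delta)/(\delta(1-\delta))$ over the forbidden $i>b$, with weights $\pi_i$. Since $L\le\lambda$, (4) yields
$$(\log q_+)'\asymp\lambda\quad\text{on }W.\tag{6}$$

*Dominant densities.* We have $rq_-(\delta_r)\le rq_-(\delta_0)\le k^{-10}$, so $\psi(\delta_r)\ge H(\delta_r)-4/\lambda$. A dominant $\delta$ therefore satisfies
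$$H(\delta)-rq(\delta)\ge H(\delta_r)-5/\lambda>0.\tag{7}$$
In particular $rq(\delta)<1$. Since $R$ governs $r$, this forces $\delta\le b/k$.

The function $H$ increases on $[0,1/2]$, and $H'\asymp1$ on $[\varepsilon/2,1/2-\varepsilon]$. So (7) gives $\delta\ge\delta_r-C/\lambda$. At the right end of $W$, (6) gives $rq_+\ge e^{ct/\sqrt{\log k}}/\lambda>1$. Thus $\delta\in W$, which completes (i).

If $\delta=\delta_r+x/\lambda$ with $x\ge0$, then (6) and (7) give $e^{cx}\le C(1+x)$, so $x\le C$. We conclude that $|\delta-\delta_r|\le C/\lambda$ and $rq_+(\delta)\asymp1/\lambda$. This exceeds $k^{-10}$, so $\delta>\delta_0$ and $rq_-(\delta)\le k^{-10}$.

*Stability of $\Lambda$.* Suppose that $|\delta-\delta_r|=O(\theta/\log k)$. For $b<i\le b+L$, the ratio $\pi_i/\pi_{b+1}$ is a constant times $(\delta/(1-\delta))^{i-b-1}$. It thus changes by a bounded factor between $\delta_r$ and $\delta$. Using (4) for the other terms, and $q_+\ge\pi_{b+1}$, we obtain
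$$1+\frac{P(\delta)}{\theta\,q_+(\delta)}\asymp\Lambda(r).\tag{8}$$

This applies to dominant $\delta$, because $1/\lambda=\theta/t$. For them $rkq_+(\delta)\asymp1/\theta$, which completes (ii).

For (iii), the definitions give
$$0\le\log q_+(\delta_r)-\log q_+(\delta_{r'})\le2t/\log k.$$
By (6), $|\delta_{r'}-\delta_r|\le C\theta/\log k$. Now apply (8) at $\delta_{r'}$, noting that $\sqrt{(\log r')/k}\asymp\theta$. ∎

## Appendix B. Proof of Fact 1

(a) Let $|T|=s$ and $y=ks/n\le1$. Since $\Pr(e(T)=j)\le y^j/j!$,
$$\mathbf E\,y^{-(e(T)-1)_+}\le1+y\sum_{j\ge2}\frac1{j!}\le e^y.$$
By Markov's inequality, $T$ violates (a) with probability at most $e^{my}y^{3s/2}$. There are at most $(ek/y)^s$ sets of size $s$. The union bound for this size is therefore
$$\big(k\,e^{1+km/n}\sqrt{ks/n}\big)^s.$$
For $\zeta$ small, its sum over $1\le s\le\zeta n$ tends to $0$.

(b) Expose one by one the $ks$ positions of $s$ given constraints. Each repeats an earlier variable with conditional probability at most $ks/n$, and the excess is the number of repetitions. The union bound for size $s$ is
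$$\binom ms\binom{ks}{Ds/2}\Big(\frac{ks}n\Big)^{Ds/2}\le\bigg[3rk^2\Big(\frac{k^2s}n\Big)^{D/2-1}\bigg]^s\le\Big(\frac{3ks}n\Big)^s.$$
The last step uses $k^2s/n\le1/k$ and $k^{D/2-2}\ge rk^3$. The sum over $1\le s\le n/k^3$ tends to $0$. ∎

## Appendix C. The characteristic value in Theorem 1

Put $z=\delta/(1-\delta)$ and $B_i=\binom{k-1}i$. The derivative of $g$ telescopes on each run, which gives
$$g'(\delta)=k(1-\delta)^{k-1}z^{a-1}\big(B_{a-1}-Q(z)\big),$$
where
$$Q(z)=B_bz^{b-a+1}-B_{b+u-1}z^{b+u-a}+B_{b+v}z^{b+v-a+1}.$$
With $w_i=(i-a+1)B_iz^{i-a+1}$, we have $zQ'(z)=w_b-w_{b+u-1}+w_{b+v}$.

The second differences of $i\mapsto\log w_i$ on $[b,b+v]$ are $O(1/k)$, uniformly in $z$. Let $\alpha=(u-1)/v$. The weighted inequality of arithmetic and geometric means gives
$$w_{b+u-1}\le e^{Cuv/k}\,w_b^{1-\alpha}w_{b+v}^{\alpha}\le e^{Cuv/k-H(\alpha)}\,(w_b+w_{b+v}).$$
Here $uv/k\asymp k^{-1/4}$, whereas $H(\alpha)\asymp k^{-1/4}\log k$. So $Q'>0$ for large $k$, and $Q$ increases from $0$ to $\infty$. Hence $g$ has exactly one stationary point in $(0,1)$, which is its maximum. ∎
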